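\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\rmr}{\mathrm{r}}
\newcommand{\FA}{\mathrm{FA}}
\newcommand{\bbE}{\mathsf{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exponentially Consistent Classification with Distribution Uncertainty: A Short Proof by Sample Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
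\maketitle

\begin{abstract}
In multiple classification, a testing sequence has to be matched to one of $M$ training sequences, or rejected. For continuous sequences with distribution uncertainty, Zhu and Zhou gave six theorems on the error exponents of fixed-length, sequential and two-phase tests based on the maximum mean discrepancy (MMD). We derive the exponents and stopping-time bounds of all six from one short argument. The unbiased MMD statistic is an average of inner products of half-sample means, and each inner product is affine in each mean. Hoeffding's lemma for a bounded real variable therefore suffices, and neither McDiarmid's inequality nor a bounded-difference calculation is needed. The argument covers every bounded kernel and every ratio of sample sizes, and it also improves the constants. A few side statements of Zhu and Zhou, on thresholds outside the gap between the classes, are false as printed, and we give counterexamples to them.
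\end{abstract}

\section{Introduction}

Binary hypothesis testing asks which of two known distributions produced an i.i.d.\ sequence. When the sample size is fixed, the two error exponents compete with each other \cite{chernoff}. Sequential sampling removes this conflict \cite{wald}, and Lalitha and Javidi \cite{lalitha} showed that two possible stopping times already capture the benefit.

In statistical classification, the distributions are seen only through training sequences. For finite alphabets, Gutman \cite{gutman} treated fixed-length tests, Haghifam, Tan and Khisti \cite{haghifam} treated sequential tests, and Hsu and Wang \cite{hsu} allowed a mismatch between training and testing distributions. For continuous sequences, Li \emph{et al.}\ \cite{li} analyzed a fixed-length test built on the MMD \cite{gretton}. Zhu and Zhou \cite{zz} extended that analysis to sequential and two-phase tests, made the role of the ratio of sample sizes explicit, and added a null hypothesis.

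The proof in \cite{zz} can be shortened in three respects. Firstly, it rests on McDiarmid's inequality \cite{mcdiarmid}, a martingale result. Secondly, that inequality needs the means and the bounded-difference constants of two quadratic statistics, for which \cite{zz} refers to earlier papers. Finally, the tests are handled one at a time: four theorems take an appendix each, and the proofs for the two-phase tests are omitted. Later treatments of this statistic also use McDiarmid's inequality \cite{zz26}, \cite[Appendix E]{herbst}. Hoeffding's inequality for U-statistics is used in \cite[Theorem 10]{gretton}, but that result concerns a paired statistic for two samples of equal size.

\subsection{Main contributions}

We give one self-contained proof for all six tests, in two steps. The first step splits every sequence into two halves. The quadratic statistic then becomes affine in each of at most six independent sample means, and a scalar bound applied to each mean gives exactly the constants of \cite{zz}. The second step reads all exponents and stopping-time bounds from a $3\times3$ table of events. The splitting is used only in the analysis, so the tests are those of \cite{zz}. A further short observation strictly improves the misclassification bound of \cite[Theorem 5]{zz} for every bounded kernel.

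The ingredients are known. Writing a U-statistic as an average of simpler statistics and applying Jensen's inequality is due to Hoeffding \cite[Section 5]{hoeffding}, and averaging over random bipartitions is the usual device in decoupling \cite[Section 6.1]{vershynin}. The statistic of a single split is the cross-MMD of Shekhar, Kim and Ramdas \cite{shekhar}, who used its conditional linearity to prove asymptotic normality. The inclusions in our table are essentially those spread over the appendices of \cite{zz}. Our contribution is the observation that splitting loses nothing in the constants, and the single proof that results.

\subsection{Organization of the Rest of the Paper}

Section \ref{sec:form} sets up the problem. Sections \ref{sec:simple} and \ref{sec:general} state the results without and with the null hypothesis, with the theorems numbered as in \cite{zz}. Section \ref{sec:ex} examines the side statements of \cite{zz} that need correction, and Section \ref{sec:conc} concludes. The whole proof is in Appendices \ref{app:lemma} and \ref{app:proof}. Appendix \ref{app:better} gives the improved constants.

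\subsection*{Notation}

We write $[M]=\{1,\ldots,M\}$ and $a_+=\max\{a,0\}$. Logarithms are natural, and $\mathbf 1\{\cdot\}$ is an indicator. The \emph{slope} of an affine function $w\mapsto\ip{c}{w}+b$ on a Hilbert space is the vector $c$.

\section{Problem Formulation}
\label{sec:form}

\subsection{Simple Case}

Fix $M\ge2$ and $\alpha>0$. The testing sequence $X_1,X_2,\ldots$ is i.i.d.\ with law $Q$. For $j\in[M]$, the training sequence $Y_{j,1},Y_{j,2},\ldots$ is i.i.d.\ with law $P_j$. The sequences are independent and their laws are unknown. At time $t$, a test has seen $t$ testing samples and $N=\lceil\alpha t\rceil$ samples of each training sequence.

Hypothesis $\rmH_i$ states that $Q$ lies in a nonempty class $\calQ_i$. Put $m_j:=\mathrm{MMD}^2(Q,P_j)$, as defined in Section \ref{sec:mmd}. Our only assumption on the classes is that, for two numbers $D_2<D_1$,
\begin{equation}\label{sep}
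Q\in\calQ_i\quad\Longrightarrow\quad m_i\le D_2\ \text{ and }\ m_j\ge D_1\text{ for all }j\ne i.
\end{equation}
In \cite{zz}, $\calQ_i$ is a ball $\calS_\delta(P_i)$, and \eqref{sep} holds by the definition of the distances $D_1(\delta,M)$ and $D_2(\delta,M)$ used there.

Each test below has an earliest stopping time $n$ and an actual stopping time $\tau\ge n$. The misclassification probability and its exponent are
\[
\beta_i:=\sup_{Q\in\calQ_i}\bbP\{\text{the test stops and does not output }\rmH_i\},
\qquad
E_i:=\liminf_{n\to\infty}-\frac1n\log\beta_i .
\]
The stopping-time bound that we shall prove is
\begin{equation}\label{stop}
\sup_Q\bbE[\tau]\le n+1\quad\text{for all sufficiently large }n,
\end{equation}
where $Q$ ranges over the class of the true hypothesis. Whenever \eqref{stop} holds, dividing by $\bbE[\tau]$ instead of $n$, as \cite{zz} does, gives the same exponent. For sequential tests, the parameter $N_0$ of \cite{zz} is $n+1$, so \eqref{stop} is the bound $\bbE[\tau]\le N_0$.

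\subsection{General Case}

The general case adds a null hypothesis $\rmH_\rmr$, which states that $Q\in\calQ_\rmr$. Besides \eqref{sep}, we assume that
\begin{equation}\label{sepnull}
Q\in\calQ_\rmr\quad\Longrightarrow\quad m_j\ge D_1\text{ for all }j\in[M].
\end{equation}
The distances $\bar D_1(\delta,M)$ and $\bar D_2(\delta,M)$ of \cite{zz} satisfy both conditions with $\calQ_\rmr=\calS_\delta(P_0)$, and we drop the bars. To take the worst case over $P_0$ as well, let $\calQ_\rmr$ be the union of these balls and $D_1$ the infimum of the corresponding values of $\bar D_1$. The false alarm probability and its exponent are
\[
\mathrm P_{\FA}:=\sup_{Q\in\calQ_\rmr}\bbP\{\text{the test stops and does not output }\rmH_\rmr\},
\qquad
E_{\FA}:=\liminf_{n\to\infty}-\frac1n\log\mathrm P_{\FA}.
\]

\subsection{MMD Metric}
\label{sec:mmd}

Let $k$ be a measurable positive definite kernel with $K_0:=\sup k<\infty$. In its reproducing kernel Hilbert space, the features $\psi(x):=k(x,\cdot)$ satisfy $k(x,y)=\ip{\psi(x)}{\psi(y)}$. With $\mu_P:=\bbE_P[\psi(X)]$, the squared MMD is
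\[
\mathrm{MMD}^2(Q,P):=\|\mu_Q-\mu_P\|^2 .
\]
The \emph{score} of training sequence $j$ at time $t$ is the usual estimate of $m_j$:
\begin{equation}\label{score}
T_j:=\frac{\sum_{a\ne a'}k(X_a,X_{a'})}{t(t-1)}
+\frac{\sum_{b\ne b'}k(Y_{j,b},Y_{j,b'})}{N(N-1)}
-\frac{2\sum_{a,b}k(X_a,Y_{j,b})}{tN},
\end{equation}
where $a,a'\in[t]$ and $b,b'\in[N]$. It is defined for $t>t_0:=\max\{1,1/\alpha\}$, and we always take $n>t_0$. Let $T_{(1)}\le T_{(2)}$ be the two smallest scores, and let $i^*$ be an index attaining $T_{(1)}$, with ties broken arbitrarily.

Fix a number $\kappa>0$ such that
\[
\|\psi(x)-\psi(y)\|^2\le\kappa\quad\text{for all }x,y.
\]
Since $\|\psi(x)\|^2\le K_0$, the choice $\kappa=4K_0$ is always allowed. Define
\begin{equation}\label{g}
g_1:=\frac{(D_1-D_2)^2}{2\kappa^2(1+2/\alpha)},\qquad
g_2(a):=\frac{(D_1-a)_+^2}{2\kappa^2(1+1/\alpha)},\qquad
g_3(a):=\frac{(a-D_2)_+^2}{2\kappa^2(1+1/\alpha)}.
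\end{equation}
For $\kappa=4K_0$ we have $2\kappa^2=32K_0^2$. These are then the exponent functions of \cite{zz}, extended from $D_2<a<D_1$ to all $a>0$.

\section{Main results for the simple case}
\label{sec:simple}

\subsection{Test Design and Asymptotic Intuition}

All three tests output $\rmH_{i^*}$ when they stop. Given $\lambda>0$, the stopping condition is
\begin{equation}\label{cond1}
T_{(2)}>\lambda .
\end{equation}
\begin{itemize}
\item The \emph{fixed-length test} stops at time $n$.
\item The \emph{sequential test} stops at the first $t\ge n$ at which \eqref{cond1} holds.
\item The \emph{two-phase test} stops at time $n$ if \eqref{cond1} holds then, and at time $Kn$ otherwise. Here $K\ge1$ is a fixed integer.
\end{itemize}
Each score $T_j$ approaches $m_j$, so by \eqref{sep} the correct score is eventually the smallest. Under \eqref{cond1}, an error also requires the correct score to exceed $\lambda$.

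\subsection{Theoretical Results and Discussions}

Assume \eqref{sep}, and fix $i\in[M]$ and $\lambda>0$.

\begin{theorem}\label{t1}
The fixed-length test satisfies $E_i\ge g_1$.
\end{theorem}

\begin{theorem}\label{t2}
For the sequential test,
\begin{enumerate}
\item the bound \eqref{stop} holds under $\rmH_i$ if $\lambda<D_1$;
\item $E_i\ge\max\{g_1,g_3(\lambda)\}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t3}
For the two-phase test,
\begin{enumerate}
\item the bound \eqref{stop} holds under $\rmH_i$ if $\lambda<D_1$;
\item $E_i\ge\min\big\{\max\{g_1,g_3(\lambda)\},\,Kg_1\big\}$.
\end{enumerate}
\end{theorem}

Taking $\kappa=4K_0$ gives the bounds of \cite[Theorems 1--3]{zz}. For $\lambda\le D_2$, both adaptive bounds reduce to $g_1$, as stated there. The case $\lambda\ge D_1$ is discussed in Section \ref{sec:ex}.

If $k\ge0$, as for the Gaussian kernel, then $\|\psi(x)-\psi(y)\|^2\le k(x,x)+k(y,y)$. We may then take $\kappa=2K_0$, which multiplies every exponent bound by four.

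\section{Main results for the general case}
\label{sec:general}

\subsection{Test Design and Asymptotic Intuition}

Let $\phi^\lambda$ be the rule that outputs $\rmH_{i^*}$ if $T_{(1)}<\lambda$ and $\rmH_\rmr$ otherwise. Given $0<\lambda_1\le\lambda_2$, the stopping condition is
\begin{equation}\label{cond2}
\big(T_{(1)}<\lambda_1\text{ and }T_{(2)}>\lambda_2\big)\quad\text{or}\quad T_{(1)}>\lambda_2 .
\end{equation}
\begin{itemize}
\item The \emph{fixed-length test} applies $\phi^\lambda$ at time $n$.
\item The \emph{sequential test} applies $\phi^{\lambda_1}$ at the first $t\ge n$ at which \eqref{cond2} holds.
\item The \emph{two-phase test} applies $\phi^{\lambda_1}$ at time $n$ if \eqref{cond2} holds then, and otherwise applies $\phi^{\lambda_3}$ at time $Kn$.
\end{itemize}
Under \eqref{cond2}, a misclassification needs the correct score to exceed $\lambda_2$, whereas a false alarm needs some score to fall below $\lambda_1$. Each kind of error thus has its own threshold.

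\subsection{Theoretical Results and Discussions}

Assume \eqref{sep} and \eqref{sepnull}. Fix $i\in[M]$ and positive thresholds with $\lambda_1\le\lambda_2$, and put
\[
G(\lambda):=\min\big\{\max\{g_1,g_2(\lambda)\},\,g_3(\lambda)\big\}.
\]

\begin{theorem}\label{t4}
The fixed-length test satisfies $E_i\ge G(\lambda)$ and $E_{\FA}\ge g_2(\lambda)$.
\end{theorem}

\begin{theorem}\label{t5}
For the sequential test,
\begin{enumerate}
\item the bound \eqref{stop} holds under $\rmH_i$ if $D_2<\lambda_1\le\lambda_2<D_1$, and under $\rmH_\rmr$ if $\lambda_2<D_1$;
\item $E_i\ge g_3(\lambda_2)$;
\item $E_{\FA}\ge g_2(\lambda_1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t6}
For the two-phase test,
\begin{enumerate}
\item the bound \eqref{stop} holds under the same conditions as in Theorem \ref{t5};
\item $E_i\ge\min\{g_3(\lambda_2),\,KG(\lambda_3)\}$;
\item $E_{\FA}\ge\min\{g_2(\lambda_1),\,Kg_2(\lambda_3)\}$.
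\end{enumerate}
\end{theorem}

Taking $\kappa=4K_0$ gives the bounds of \cite[Theorems 4--6]{zz}. The extreme cases of \cite[Theorem 4]{zz} are included: $G(\lambda)=g_1$ and $g_2(\lambda)=0$ for $\lambda\ge D_1$, while $G(\lambda)=0$ for $\lambda\le D_2$. As \cite{zz} proves only achievability, we read its statements that an exponent equals zero, or is the same as another, as statements about these lower bounds. Its remaining stopping-time bounds, $\bbE[\tau]\le\infty$ and $\bbE[\tau]\le Kn$, are trivial.

\section{Examples with Thresholds Outside the Gap}
\label{sec:ex}

Some statements in \cite{zz} allow a stopping threshold outside $(D_2,D_1)$ and fail there. The examples below identify them and are not used in the proofs.

Take $k(x,y)=e^{-(x-y)^2/2}$, $M=2$, $P_1=\calN(0,1)$ and $P_2=\calN(1,1)$. Let $\calQ_i=\{P_i\}$ and $\calQ_\rmr=\{\calN(2,1)\}$, and fix $\lambda_3\in(D_2,D_1)$. Here
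\[
\mathrm{MMD}^2\big(\calN(a,1),\calN(b,1)\big)=\tfrac{2}{\sqrt3}\big(1-e^{-(a-b)^2/6}\big)<1.2,
\]
$D_2=0$, and $D_1$ is the value at $|a-b|=1$.

\subsection{Normalization by the Expected Stopping Time}

Let $\lambda=\lambda_2=3/2$ and $0<\lambda_1\le3/2$. By Lemma \ref{lem} below, the probability that any score exceeds $3/2$ at any time $t\ge n$ tends to zero. Hence $\bbE[\tau]/n\to K$ for the two-phase tests, and $\bbE[\tau]=\infty$ for the sequential tests when $n$ is large.

Now suppose that, at time $n$, all testing samples and all samples of the second training sequence lie in $[0,\varepsilon]$, while those of the first lie in $[10,10+\varepsilon]$. For a small fixed $\varepsilon$, this gives $T_2<\lambda_1$ and $T_1>3/2$, so the test stops and outputs $\rmH_2$. Under $\rmH_1$ and under $\rmH_\rmr$, this event has probability at least $e^{-cn}$, with $c$ independent of $K$. The exponents normalized by $\bbE[\tau]$ are therefore at most $c/K$ for the two-phase tests, and zero for the sequential tests.

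For large $K$, this refutes the case $\lambda\ge D_1$ of \cite[Theorem 3(3)]{zz} and the case $\lambda_1\ge D_1$ of \cite[Theorem 6(2)]{zz}. It also shows that the false alarm bounds in \cite[Theorems 5(3) and 6(3)]{zz} need the condition $\lambda_2<D_1$ from part 1 of those theorems. All four bounds do hold when normalized by $n$, by Theorems \ref{t3}, \ref{t5} and \ref{t6} and the inequality $G(\lambda_3)\le g_3(D_1)$.

\subsection{Errors in the First Phase}

It is also stated in \cite[Theorem 6]{zz} that the fixed-length exponent with threshold $\lambda_3$ is retained, for false alarms if $\lambda_1\ge D_1$ and for misclassification if $\lambda_2\le D_2$. Both statements fail under either normalization. Under $\rmH_\rmr$ in our example, choose $D_1=m_2<\lambda_1=\lambda_2<m_1$. The first phase then outputs $\rmH_2$ with probability tending to one. Likewise, in any model where some $Q\in\calQ_i$ has $m_i>\lambda_2$, the first phase outputs $\rmH_\rmr$ with probability tending to one. In both cases the exponent is zero for every $\lambda_3$.

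\section{Conclusion}
\label{sec:conc}

We obtained the guarantees of six MMD-based classification tests from one splitting argument and one table of events. The proof also explains the constants: the factors $1+1/\alpha$ and $1+2/\alpha$ count the sequences involved in a comparison, each weighted by its inverse length. Like \cite{zz}, we prove only achievability. Deciding whether the adaptive tests have strictly larger true exponents than the fixed-length tests would require converse bounds.

\appendices

\section{The Splitting Lemma}
\label{app:lemma}

We use Hoeffding's lemma \cite{hoeffding}: if a real random variable $W$ lies in an interval of length $L$, then $\bbE[e^{\theta(W-\bbE W)}]\le e^{\theta^2L^2/8}$ for all real $\theta$. (The logarithm of the left side vanishes at $\theta=0$ together with its derivative. Its second derivative is the variance of a law on the same interval, hence at most $L^2/4$.)

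Let $\calV$ be the closed convex hull of the features. It contains every $\mu_P$ and every average of features, and its diameter is at most $\sqrt\kappa$. Let $w$ be the average of $\ell$ i.i.d.\ features, and let $f$ be affine with slope $c$. Then $f(w)$ is an average of $\ell$ independent real variables, each in an interval of length $\|c\|\sqrt\kappa$. Therefore
\begin{equation}\label{hoef}
\bbE\big[e^{\theta f(w)}\big]\le e^{\theta f(\bbE w)}\exp\Big\{\frac{\theta^2\kappa\|c\|^2}{8\ell}\Big\}.
\end{equation}

\begin{lemma}\label{lem}
Let $(Z,z,r)$ be $(T_j,m_j,1)$, $(-T_j,-m_j,1)$, or $(T_i-T_j,\,m_i-m_j,\,2)$ with $i\neq j$. For all laws $Q,P_1,\ldots,P_M$, all $t>t_0$ and all $s\ge0$,
\begin{equation}\label{tail}
\bbP\{Z-z\ge s\}\le\exp\Big\{-\frac{(t-t_0)s^2}{2\kappa^2(1+r/\alpha)}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Split the observed positions of each sequence into two halves whose sizes differ by at most one. Each testing half has at least $(t-t_0)/2$ samples, and each training half has at least $\alpha(t-t_0)/2$. Let $u,u'$ be the averages of the features over the testing halves, and let $v_j,v_j'$ be those over the halves of training sequence $j$. Put
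\[
S_j:=\ip{u-v_j}{u'-v_j'}=\ip{u}{u'}+\ip{v_j}{v_j'}-\ip{u}{v_j'}-\ip{v_j}{u'}.
\]
Average this over all splits. By symmetry, each inner product on the right becomes the uniform average of $k$ over pairs of distinct samples from the sequences concerned. So the average of $S_j$ is the score \eqref{score}, and $Z$ is the average of $S:=S_j$, $-S_j$ or $S_i-S_j$, respectively.

Fix a split. Then $S$ depends on $2+2r$ independent half-sample means and is affine in each of them. Every slope is a difference of two of the other arguments. This is clear for $\pm S_j$, and hence for the training means in $S_i-S_j$. The slopes of $S_i-S_j$ in $u$ and $u'$ are $v_j'-v_i'$ and $v_j-v_i$. Thus every slope has squared norm at most $\kappa$ as long as the arguments lie in $\calV$.

Use \eqref{hoef} to replace the half-sample means by their expectations, one at a time, holding the others fixed. The arguments stay in $\calV$. At the end $S_j$ has become $\|\mu_Q-\mu_{P_j}\|^2=m_j$, so $S$ has become $z$. The reciprocals of the sizes of the halves sum to at most $4(1+r/\alpha)/(t-t_0)$, and so
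\[
\bbE\big[e^{\theta(S-z)}\big]\le e^{\theta^2\sigma^2/2},
\qquad
\sigma^2:=\frac{\kappa^2(1+r/\alpha)}{t-t_0}.
\]
By convexity of the exponential, the same bound holds for the average $Z$. Markov's inequality with $\theta=s/\sigma^2$ gives \eqref{tail}.
\end{proof}

\section{Proof of Theorems \ref{t1}--\ref{t6}}
\label{app:proof}

Fix the true hypothesis. Say that an event depending on the time $t$ has \emph{rate} $g\ge0$ if its probability is at most $Ce^{-tg}$, with $C$ independent of $t>t_0$ and of $Q$ in the true class. Every event has rate $0$. A union of two events has the smaller of their rates, and an intersection has the larger.

Call an index $j$ \emph{wrong} if $\rmH_j$ is not the true hypothesis, so that all indices are wrong under $\rmH_\rmr$. By Lemma \ref{lem}, \eqref{sep} and \eqref{sepnull},
\begin{align*}
\calA&:=\{T_j\le T_i\text{ for some wrong }j\}&&\text{has rate }g_1\text{ under }\rmH_i,\\
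\calB(a)&:=\{T_j\le a\text{ for some wrong }j\}&&\text{has rate }g_2(a)\text{ under }\rmH_i\text{ and }\rmH_\rmr,\\
\calC(a)&:=\{T_i\ge a\}&&\text{has rate }g_3(a)\text{ under }\rmH_i.
\end{align*}

Three events at time $t$ govern all the tests:
\begin{itemize}
\item $\calF_t$: the fixed-length rule errs (in the general case, call its threshold $\lambda_3$);
\item $\calW_t$: the stopping condition holds and the decision that goes with it is incorrect;
\item $\calU_t$: the stopping condition fails.
\end{itemize}
They are contained in the following events.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & $\calF_t$ & $\calW_t$ & $\calU_t$\\ \hline
Simple case, $\rmH_i$ & $\calA$ & $\calA\cap\calC(\lambda)$ & $\calB(\lambda)$\\
General case, $\rmH_i$ & $\big(\calA\cap\calB(\lambda_3)\big)\cup\calC(\lambda_3)$ & $\calC(\lambda_2)$ & $\calC(\lambda_1)\cup\calB(\lambda_2)$\\
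General case, $\rmH_\rmr$ & $\calB(\lambda_3)$ & $\calB(\lambda_1)$ & $\calB(\lambda_2)$
\end{tabular}
\end{center}

\emph{First row.} If $i^*\ne i$, then $\calA$ occurs and $T_i\ge T_{(2)}$, which exceeds $\lambda$ under \eqref{cond1}. If \eqref{cond1} fails, then two scores are at most $\lambda$, and one of them has a wrong index.

\emph{Second row.} If $T_i<\lambda_3$ and $\phi^{\lambda_3}$ errs, then it selects a wrong $j$ with $T_j\le T_i<\lambda_3$. Next, if $T_i<\lambda_2$, then \eqref{cond2} can hold only through its first alternative. This forces $i^*=i$ and $T_i<\lambda_1$, so the decision is correct. Finally, outside $\calC(\lambda_1)\cup\calB(\lambda_2)$ we have $T_i<\lambda_1\le\lambda_2<T_j$ for all $j\ne i$, so \eqref{cond2} holds.

\emph{Third row.} The rule $\phi^a$ errs only if $T_{(1)}<a$, and \eqref{cond2} fails only if $T_{(1)}\le\lambda_2$.

Let $g_\calF$, $g_\calW$ and $g_\calU$ be the rates read from a row, with unions replaced by minima and intersections by maxima. The error events of the fixed-length, sequential and two-phase tests are contained in
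\[
\calF_n,\qquad\bigcup_{t\ge n}\calW_t,\qquad\calW_n\cup\calF_{Kn},
\]
respectively. Their exponents are therefore at least
\[
g_\calF,\qquad g_\calW,\qquad\min\{g_\calW,Kg_\calF\}.
\]
For the second one we sum a geometric series if $g_\calW>0$, and there is nothing to prove otherwise. These are all the exponent bounds in the six theorems.

It remains to prove \eqref{stop}. The conditions in part 1 of Theorems \ref{t2}, \ref{t3}, \ref{t5} and \ref{t6} say exactly that $g_\calU>0$. The delay $\tau-n$ is at most $\sum_{t\ge n}\mathbf 1\{\calU_t\}$ for a sequential test, and it equals $(K-1)n\mathbf 1\{\calU_n\}$ for a two-phase test. In both cases $\bbE[\tau]-n=O(ne^{-ng_\calU})\to0$, uniformly in $Q$. \hfill$\square$

\section{Improved Constants}
\label{app:better}

In the proof of Lemma \ref{lem} with $r=1$, replace $u$ and $v_j$ first. Then $S_j$ becomes $\ip{\mu_Q-\mu_{P_j}}{u'-v_j'}$, and the two remaining slopes have squared norm $m_j$. By \eqref{hoef}, the bound \eqref{tail} thus holds with $\kappa(\kappa+m_j)$ in place of $2\kappa^2$. Since $(m-a)^2/(\kappa+m)$ decreases in $m$ on $[0,a]$ and increases on $[a,\infty)$, all six theorems remain true with
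\[
g_2(a)=\frac{(D_1-a)_+^2}{\kappa(\kappa+D_1)(1+1/\alpha)},\qquad
g_3(a)=\frac{(a-D_2)_+^2}{\kappa(\kappa+D_2)(1+1/\alpha)}.
\]
Because $D_2<D_1\le\kappa$, the new $g_2$ is at least the one in \eqref{g}, and the new $g_3$ is strictly larger for $a>D_2$. For the Gaussian kernel with $D_2=0$, the constant $32$ in the function $g_3$ of \cite{zz} becomes $4$.

\end{document}
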